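\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bS}{\mathbf{S}}

\title{A Short Proof of the PAC-BUS Bound for Meta-Learning\\ via a Uniform Mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We are interested in how little is needed to prove a generalization guarantee for meta-learning. The PAC-BUS bound of Farid and Majumdar combines uniform stability within tasks with Maurer's PAC-Bayes inequality across tasks. The latter rests on a reduction to Bernoulli variables, Stirling's formula, a Riemann-sum estimate and Pinsker's inequality. We give a self-contained proof of the PAC-BUS bound that uses none of these. We average Hoeffding's exponential moment over a rate in $[0,1]$, then apply Markov's inequality once and Jensen's inequality once. The only integral to be evaluated is that of a quadratic. The proof covers all posteriors simultaneously and any number of tasks, and gives a slightly smaller constant than the original.
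\end{abstract}

\section{Introduction}

A meta-learner uses data from $l$ tasks to choose an initialization, from which a base learner adapts to a new task. Farid and Majumdar \cite[Theorem 3]{FM21} bound the expected loss on the new task by three terms: the meta-training loss, the stability constant of the base learner, and
\begin{equation}\label{eq:R}
R(Q):=\sqrt{\frac{\KL(Q\|P)+\ln(2\sqrt l/\delta)}{2l}}.
\end{equation}
Here $P$ and $Q$ are the prior and posterior over initializations, and $\delta$ is the failure probability. They call their approach PAC-BUS.

Their proof takes \eqref{eq:R} from a theorem of Maurer \cite{Maurer04}, and nearly all of the work lies in that theorem. Short derivations of similar terms are well known. The difficulty is to obtain the denominator $2l$ and the factor $2\sqrt l$ together.

The idea of this paper is to treat the free rate in Hoeffding's lemma as one more parameter with a prior and a posterior. In the right units, the best rate equals the generalization gap $\Delta$. The loss is bounded and the claim is one-sided, so only $\Delta\in[0,1]$ matters. We therefore take the prior on the rate to be uniform on $[0,1]$, and we obtain its posterior by contracting $[0,1]$ toward $\Delta$ by the factor $1/\sqrt l$. The contraction costs $\ln\sqrt l$, and the remaining spread around $\Delta$ costs at most $2/3$. Since $2/3<\ln2$, this gives \eqref{eq:R}.

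\textbf{Contributions.} First, we prove the PAC-BUS bound at full strength without invoking any PAC-Bayes or stability theorem (Theorem~\ref{thm:main}). Second, we show that the same argument covers validation data and a growing number of tasks (Corollaries~\ref{cor:val} and~\ref{cor:time}). Third, we compare it with the other proofs known to us, and show where the familiar short arguments fall short of \eqref{eq:R} (Section~\ref{sec:examples}). Averaging over a rate is a classical device, and Section~\ref{sec:related} says which ideas are borrowed.

\section{Problem formulation}

\textbf{Samples, tasks, and datasets.} The setting is that of \cite{FM21}. Tasks $t$ are drawn from a distribution $\mathcal T$, and each task carries a distribution $D_t$ on a common sample space $\mathcal Z$. Let $D_S$ be the law of a dataset $S=(z_1,\dots,z_m)$ generated by $t\sim\mathcal T$ and then $S\sim D_t^m$. The meta-learner observes $\bS=(S_1,\dots,S_l)\sim D_S^l$.

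\textbf{Hypotheses and losses.} We write $L(h,z)$ for the loss of a hypothesis $h$ at $z$, and $\widehat L(h,S)$ for its average over the entries of $S$. From an initialization $\theta$ and a dataset $S$, a deterministic algorithm $A$ produces the hypothesis $h_{A(\theta,S)}$. Its training loss is
\[
f(\theta,S):=\widehat L(h_{A(\theta,S)},S).
\]
All maps are assumed measurable.

\textbf{Meta-learning.} For a distribution $Q$ over initializations, the quantity to be bounded is
\[
\cL(Q):=\E_{t\sim\mathcal T}\;\E_{S\sim D_t^m}\;\E_{\theta\sim Q}\;\E_{z\sim D_t}\;L(h_{A(\theta,S)},z).
\]
The prior $P$ is fixed before $\bS$ is drawn, while $Q$ may depend on $\bS$. If $Q$ has density $q$ with respect to $P$, then $\KL(Q\|P):=\E_{\theta\sim Q}\ln q(\theta)$. Otherwise $\KL(Q\|P):=\infty$.

\section{Related work}\label{sec:related}

\textbf{Stability and meta-learning.} The theorem proved here, including its division of labor between stability and PAC-Bayes, is due to Farid and Majumdar \cite{FM21}. The passage from stability to generalization in expectation is an exchange of two samples \cite{BE02,HRS16}. Step~1 below is that argument, and we claim no novelty for it.

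\textbf{PAC-Bayes bounds with the factor $2\sqrt l$.} Maurer \cite{Maurer04} sharpened the theorem of McAllester \cite{McA99} by bounding an exponential moment of the binary relative entropy $\mathrm{kl}$ by $2\sqrt l$, for $l\ge8$. Smaller $l$ can be checked numerically \cite[Lemma 19]{Germain15}. Jang et al.\ \cite{Jang23} derive a version valid for all $l$ at once from the regret guarantee of a betting algorithm. Both routes pass through a $\mathrm{kl}$ inequality, which is stronger than PAC-BUS requires, and reach \eqref{eq:R} by Pinsker's inequality.

\textbf{PAC-Bayes bounds from Hoeffding's lemma.} For a rate fixed in advance, Hoeffding's lemma \cite{Hoeffding63} and the Donsker--Varadhan change of measure \cite{DV75} give a PAC-Bayes bound in a few lines; see \cite{Alquier24}, which follows Catoni. The best rate, however, depends on $Q$. The usual remedies are a union bound over a discrete set of rates \cite{Catoni07,Alquier24}, integration of a tail bound \cite[Appendix B]{Audibert10}, and the exponential moment of a squared sub-Gaussian variable \cite{HD21}. The resulting bounds differ from \eqref{eq:R}.

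\textbf{Mixtures over a rate.} The method of mixtures \cite{Robbins70} has been combined with PAC-Bayes by Balsubramani \cite{Bal15} and, with a centered Gaussian mixture, by Chugg, Wang and Ramdas \cite{CWR23}. Closest in form to our Step~2 is the Squint potential of Koolen and van Erven \cite{KvE15} in online learning. It averages an exponential over experts and rates, and one of their priors on the rate is uniform. Contracting a uniform prior toward the optimum is the device of Blum and Kalai \cite{BK99} for universal portfolios. Our contribution is to observe that these ideas, applied on exactly the range of a positive gap, give \eqref{eq:R} with no loss and no parameter to tune. We have not found this derivation in the literature.

\section{Generalization bound on meta-learning}

We recall one definition and one lemma, and then prove the bound.

\subsection{Preliminaries: stability and exponential moments}

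\subsubsection{Uniform stability}

\begin{definition}[Uniform Stability \cite{FM21}]\label{def:stab}
The algorithm $A$ is $\beta$-uniformly stable if
\[
\E_{\theta\sim Q}\,\bigl|L(h_{A(\theta,S)},z)-L(h_{A(\theta,S')},z)\bigr|\le\beta
\]
for every distribution $Q$, every $z\in\mathcal Z$, and all $S,S'\in\mathcal Z^m$ that differ in at most one entry.
\end{definition}

\subsubsection{Hoeffding's lemma}

We include the standard proof so that the argument is complete.

\begin{lemma}[Hoeffding \cite{Hoeffding63}]\label{lem:hoeffding}
If $X$ takes values in $[0,1]$ and $\lambda\ge0$, then $\E\,e^{\lambda(\E X-X)}\le e^{\lambda^2/8}$.
\end{lemma}

\begin{proof}
The function $\varphi(\lambda):=\ln\E\,e^{\lambda(\E X-X)}$ has $\varphi(0)=\varphi'(0)=0$. Its second derivative is the variance of $X$ under the law reweighted in proportion to $e^{-\lambda X}$. This variance is at most $1/4$, because $|X-\frac12|\le\frac12$. Now integrate twice.
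\end{proof}

\subsection{Meta-learning bound}

\begin{assumption}[Bounded loss]\label{ass:bounded}
$L$ takes values in $[0,1]$.
\end{assumption}

The following is \cite[Theorem 3]{FM21}, where it is stated for $l\ge8$.

\begin{theorem}[Meta-Learning Generalization Guarantee]\label{thm:main}
Suppose that Assumption~\ref{ass:bounded} holds and that $A$ is $\beta$-uniformly stable. Fix a prior $P$, an integer $l\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $\bS\sim D_S^l$, every distribution $Q$ satisfies
\begin{equation}\label{eq:main}
\cL(Q)\le\frac1l\sum_{i=1}^l\E_{\theta\sim Q}\,\widehat L(h_{A(\theta,S_i)},S_i)
+\sqrt{\frac{\KL(Q\|P)+\ln(2\sqrt l/\delta)}{2l}}+\beta.
\end{equation}
The same holds with $e^{2/3}\sqrt l$ in place of $2\sqrt l$.
\end{theorem}

\begin{proof}
Define the expected training loss and the gap by
\[
\mu(\theta):=\E_{S\sim D_S}f(\theta,S),\qquad
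g(\theta):=\mu(\theta)-\frac1l\sum_{i=1}^l f(\theta,S_i)\in[-1,1].
\]

\noindent\textbf{Step 1: exchange two samples.}
Fix any $Q$ and any task $t$. Draw $\theta\sim Q$, $S\sim D_t^m$ and $z\sim D_t$ independently, and let $S^j$ be $S$ with $z_j$ replaced by $z$. The pairs $(S,z)$ and $(S^j,z_j)$ have the same law, so
\[
\E\,L(h_{A(\theta,S)},z)=\E\,L(h_{A(\theta,S^j)},z_j)\le\E\,L(h_{A(\theta,S)},z_j)+\beta.
\]
Averaging over $j$ and $t$ gives
\begin{equation}\label{eq:swap}
\cL(Q)\le\E_{\theta\sim Q}\,\mu(\theta)+\beta\qquad\text{for every }Q.
\end{equation}
It remains to bound $\Delta:=\E_{\theta\sim Q}\,g(\theta)$ by the square root in \eqref{eq:main}.

\medskip
\noindent\textbf{Step 2: average over the rate.}
For fixed $\theta$, the variables $f(\theta,S_i)$ are independent, lie in $[0,1]$ and have mean $\mu(\theta)$. Applying Lemma~\ref{lem:hoeffding} to each with $\lambda=4u$ gives $\E_{\bS}\,e^{4lu\,g(\theta)}\le e^{2lu^2}$ for $u\ge0$. By Tonelli's theorem,
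\[
M:=\int_0^1\E_{\theta\sim P}\,e^{4lu\,g(\theta)-2lu^2}\,du
\]
has mean at most $1$. By Markov's inequality, $M\le1/\delta$ with probability at least $1-\delta$. This event does not involve $Q$. Fix an $\bS$ in it.

\medskip
\noindent\textbf{Step 3: contract toward the gap.}
Take any $Q$. There is nothing to prove unless $\KL(Q\|P)<\infty$ and $\Delta\in(0,1]$, so assume both and let $q:=dQ/dP$. Draw $\theta\sim Q$ and, independently, $V$ uniform on $[0,1]$. Set
\[
U:=\Delta+\frac{V-\Delta}{\sqrt l}.
\]
As a convex combination of $\Delta$ and $V$, the variable $U$ is uniform on an interval $I\subseteq[0,1]$ of length $1/\sqrt l$. Thus $(\theta,U)$ has density $\sqrt l\,q(\theta)\mathbf 1_I(u)$ with respect to $P(d\theta)\,du$. Restrict the integral defining $M$ to the set where this density is positive, and apply Jensen's inequality:
\begin{align*}
\ln\frac1\delta\;\ge\;\ln M
&\;\ge\;\ln\E\,\frac{e^{4lU g(\theta)-2lU^2}}{\sqrt l\,q(\theta)}\\
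&\;\ge\;\E\bigl[4lU\Delta-2lU^2\bigr]-\ln\sqrt l-\KL(Q\|P).
\end{align*}
Now $4lU\Delta-2lU^2=2l\Delta^2-2(V-\Delta)^2$, and $\E(V-\Delta)^2=\frac13-\Delta(1-\Delta)\le\frac13$. Therefore
\[
2l\Delta^2\le\KL(Q\|P)+\ln\frac{\sqrt l}{\delta}+\frac23.
\]
This is the claim with the constant $e^{2/3}$, and $e^{2/3}<2$ because $e^2<8$.
\end{proof}

Farid and Majumdar also allow $n$ validation samples per training task. In that case $S_{\mathrm{ev},i}$ consists of $S_i$ and $n$ further independent samples from the same task, and $A$ sees only $S_i$. Their bound for this case \cite[Section 4.2]{FM21} follows in the same way.

\begin{corollary}[Validation Data]\label{cor:val}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-\delta$, every $Q$ satisfies
\[
\cL(Q)\le\frac1l\sum_{i=1}^l\E_{\theta\sim Q}\,\widehat L(h_{A(\theta,S_i)},S_{\mathrm{ev},i})+R(Q)+\frac{m\beta}{m+n}.
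\]
\end{corollary}

\begin{proof}
Steps 2 and 3 use only that the datasets are i.i.d.\ and that $f\in[0,1]$. They therefore apply to $\widehat L(h_{A(\theta,S)},S_{\mathrm{ev}})$ in place of $f$. Call its mean $\mu_{\mathrm{ev}}(\theta)$. By \eqref{eq:swap},
\[
\E_{Q}\,\mu_{\mathrm{ev}}=\frac{m\,\E_Q\,\mu+n\,\cL(Q)}{m+n}\ge\cL(Q)-\frac{m\beta}{m+n},
\]
and this takes the place of Step 1.
\end{proof}

The prior on the rate does not depend on $l$. As in \cite{Jang23,CWR23}, one may therefore decide from the data when to stop collecting tasks.

\begin{corollary}[Growing Number of Tasks]\label{cor:time}
Let $S_1,S_2,\dots$ be i.i.d.\ with law $D_S$. Under the hypotheses of Theorem~\ref{thm:main}, with probability at least $1-\delta$, Inequality \eqref{eq:main} holds for all $l\ge1$ and all $Q$.
\end{corollary}

\begin{proof}
Write $M_l$ for $M$. Its integrand is $\prod_{i\le l}e^{4u(\mu(\theta)-f(\theta,S_i))-2u^2}$, a product of independent factors of mean at most $1$. Hence $(M_l)$ is a nonnegative supermartingale with $M_0=1$. Ville's inequality \cite{Ville39} states that any such process has $\Pr(\sup_l M_l>1/\delta)\le\delta$. Outside that event, Steps 1 and 3 apply to every $l$.
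\end{proof}

\section{Examples}\label{sec:examples}

Table~\ref{tab:routes} lists what each route to a bound like \eqref{eq:main} requires. The two examples below show why the familiar short arguments do not give Theorem~\ref{thm:main}. They play no part in its proof. Throughout, $K:=\KL(Q\|P)<\infty$ and $R:=R(Q)$.

\begin{table}[h]
\caption{Ingredients of each route, beyond the exchange of samples, Markov's inequality and the change of measure, which all of them use.}
\label{tab:routes}
\centering\small
\medskip
\begin{tabular}{p{3.3cm}p{7.8cm}p{2.5cm}}
\toprule
Route & Further ingredients & Gives \eqref{eq:main}?\\
\midrule
Original \cite{FM21,Maurer04} & Convexity of $\mathrm{kl}$; comparison with Bernoulli variables; a binomial sum; Stirling's formula with error terms; a Riemann sum for a Beta integral; Pinsker's inequality & Yes\\[2pt]
Betting \cite{Jang23} & A regret bound for betting; comparison of log-wealth with $\mathrm{kl}$; a Gamma-function estimate; Pinsker's inequality & Yes\\[2pt]
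Tail integration \cite{Audibert10} & Hoeffding's lemma; a tail bound and its integral & No\\[2pt]
Gaussian \cite{HD21,CWR23} & Hoeffding's lemma; a Gaussian integral & Not if $R>e^{-1/2}$\\[2pt]
This paper & Hoeffding's lemma; $\int_0^1(v-\Delta)^2\,dv\le\frac13$ & Yes\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Example: integrating the tail}

The argument in \cite[Appendix B]{Audibert10} bounds the gap by $\sqrt{(K+\ln(2l/\delta))/(2l-1)}$. Compared with \eqref{eq:R}, the numerator is at least as large and the denominator is smaller. This bound therefore always exceeds $R$.

\subsection{Example: centered Gaussian mixtures}

Averaging Hoeffding's bound over a centered Gaussian rate gives $\E_{\bS}\,e^{2l(1-\varepsilon)g(\theta)^2}\le\varepsilon^{-1/2}$, where $\varepsilon\in(0,1)$ is determined by the variance. The resulting bound on the gap is
\[
B_\varepsilon:=\sqrt{\frac{K+\ln(1/\delta)+\frac12\ln(1/\varepsilon)}{2l(1-\varepsilon)}}.
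\]
The usual choice $\varepsilon=1/l$ improves on $R$ when $R^2<\frac12\ln2$. However, with $x:=4l\varepsilon$,
\[
B_\varepsilon^2-R^2=\frac{xR^2-\ln x}{4l(1-\varepsilon)}.
\]
Since $\ln x\le x/e$, we have $B_\varepsilon>R$ for \emph{every} $\varepsilon$ once $R>e^{-1/2}\approx0.607$. This range includes non-vacuous cases of Theorem~\ref{thm:main}: for instance, $l=8$, $\delta=0.01$ and $K=0$ give $R\approx0.629$. A centered Gaussian spends more than half of its mass on rates outside $[0,1]$, which Step~3 never needs.

\section{Conclusion and discussion}

The PAC-BUS bound follows from an exchange of two samples, Hoeffding's lemma, and one application each of Markov's and Jensen's inequalities. The proof also explains the term $\ln(2\sqrt l)$ in this bound: it pays for locating a rate in $[0,1]$ to within $1/\sqrt l$.

The argument does not recover Maurer's $\mathrm{kl}$ inequality, which is sharper when the training loss is small but is not part of the PAC-BUS statement. The improvement from $2$ to $e^{2/3}\approx1.95$ is numerically negligible, so the gain lies in the proof itself.

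\end{document}
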